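\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\msgn}{\mathrm{msgn}}

\title{A Short Proof of the Iteration Complexity of Low-Rank Muon\\ under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimizer Muon trains neural networks by stepping along the matrix sign of a momentum matrix. He, Deng, and Lu proved that its low-rank variant brings the expected nuclear norm of the gradient below $\epsilon$ within $\widetilde{\mathcal O}(\epsilon^{-(3\alpha-2)/(\alpha-1)})$ iterations when the noise has a bounded moment of order $\alpha\in(1,2]$. Known proofs of such bounds either construct a weighted potential sequence or unroll the momentum into a martingale sum. We give a short, self-contained proof that does neither. One induction shows that, at every iteration, the momentum error is of the order of the low-rank tolerance, and what remains is a harmonic sum. We obtain the theorem under its original assumptions and parameters, with a smaller explicit constant.
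\end{abstract}

\section{Introduction}

The weights of a neural network are naturally arranged in matrices, which leads to the problem
\begin{align}\label{prob}
\min_{X\in\R^{m\times n}} f(X).
\end{align}
Muon \cite{jordan} approaches \eqref{prob} by averaging stochastic gradients into a momentum matrix $M^k$ and moving along $-\msgn(M^k)$, the negative of its matrix sign. To make this step cheaper, He, Deng, and Lu \cite{hdl} replace $M^k$ by a low-rank approximation that is accurate to a tolerance $\delta_k$. Their main result \cite[Theorem 4]{hdl} is an explicit complexity bound for this method under heavy-tailed noise. Its step sizes, momentum weights, and tolerances all decay with $k$, and none depends on the number of iterations to be run.

The difficulty in results of this type is to control the momentum error $M^k-\nabla f(X^k)$ when the noise may have infinite variance. Two techniques are in use. The first comes from \cite{hlsd} and is the one followed in \cite{hdl}. It derives a recurrence for the $\alpha$th moment of the error from two expansions of $\|\cdot\|_F^\alpha$, one of which has a free parameter to be tuned. It then adds the error to $f$ with designed time-varying weights, and proves that the resulting potential decreases up to controlled terms. In \cite{hdl} this takes six lemmas, three of them quoted from \cite{hlsd}.

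The second technique goes back to Cutkosky and Mehta \cite{cm} and was extended to heavy-tailed noise in \cite{hfh,lz}. It unrolls the error into an initial term, a drift sum, and a noise sum, and bounds the last by a martingale inequality. Recent analyses of Muon take this route \cite{ccetal,hps}; see also \cite{yu,zl}. The upper bounds in \cite{ccetal,hps,zl} are stated for constant parameters tuned to the horizon or the target accuracy, so they do not contain \cite[Theorem 4]{hdl}. With decaying parameters the unrolled sums are no longer geometric, and the products of momentum factors in them need further estimates (see, e.g., \cite[Appendix C.3]{lt}).

Our starting point is that the parameters in \cite{hdl} involve only one scale. The drift of the gradient and the noise enter the momentum error at the same level, and that level is the tolerance $\delta_k$. We can therefore write down the size of the error in advance and verify it by induction. This has two consequences.

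\begin{itemize}[leftmargin=1.8em]
\item We prove \cite[Theorem 4]{hdl} in full from two short lemmas, both proved here. The argument has no potential sequence, no unrolling, no expansion of $\|\cdot\|_F^\alpha$, and no auxiliary parameter to tune. The only series that appears is the harmonic series.
\item The constant we obtain is smaller than the one in \cite{hdl}. It grows like $\varrho^{1/2}$ in $\varrho=\min\{m,n\}$, rather than like $\varrho^{\alpha/(2\alpha-2)}$.
\end{itemize}

The individual tools are known, and our contribution is the short route through them. Lemma~\ref{lem:noise} is the one-step form of the inequality of von Bahr and Esseen \cite{vbe}, and we give its classical proof through Clarkson's inequality \cite{clarkson}. The recurrence inside Lemma~\ref{lem:track} is that of \cite[Lemma 5]{hdl}, with the drift now handled by convexity alone. For finite variance, bounding the momentum error by induction is due to Mokhtari, Hassani, and Karbasi \cite{mhk}; see also \cite{pethick}. The descent inequality \eqref{descent} is \cite[Lemma 4]{hdl}, whose Euclidean form appears in \cite{cm}.

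Section~\ref{sec:not} fixes the setting, Section~\ref{sec:alg} states the algorithm and the theorem, and Section~\ref{sec:pf} contains the proof.

\section{Notation and Assumptions}\label{sec:not}

The spectral, nuclear, and Frobenius norms on $\R^{m\times n}$ are written $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. If $M\neq0$ has reduced singular value decomposition $P\Sigma V^T$, then $\msgn(M):=PV^T$; we also set $\msgn(0):=0$. With $\varrho:=\min\{m,n\}$, all $M,Y\in\R^{m\times n}$ satisfy
\[
\|\msgn(M)\|\le1,\quad \langle M,\msgn(M)\rangle=\|M\|_*,\quad |\langle M,Y\rangle|\le\|M\|_*\|Y\|,\quad \|M\|_F\le\|M\|_*\le\varrho^{1/2}\|M\|_F.
\]
The notation $\widetilde{\mathcal O}(\cdot)$ hides logarithmic factors. Our two assumptions are those of \cite{hdl}.

\begin{assumption}\label{asp:f}
The function $f$ is differentiable and bounded below by $f_{\mathrm{low}}\in\R$. For some $L_*>0$, one has $\|\nabla f(X)-\nabla f(Y)\|_*\le L_*\|X-Y\|$ for all $X,Y\in\R^{m\times n}$.
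\end{assumption}

Integrating the gradient along the segment from $X$ to $Y$ gives
\begin{align}\label{smooth}
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac{L_*}{2}\|Y-X\|^2.
\end{align}

\begin{assumption}\label{asp:g}
There are $\alpha\in(1,2]$ and $\sigma>0$ such that, at every $X\in\R^{m\times n}$, the stochastic gradient $G(X;\xi)$ obeys
\[
\E[G(X;\xi)]=\nabla f(X),\qquad \E[\|G(X;\xi)-\nabla f(X)\|_F^\alpha]\le\sigma^\alpha.
\]
\end{assumption}

\section{Low-Rank Muon and Its Complexity}\label{sec:alg}

Algorithm~\ref{alg} is the method of \cite[Algorithm 4]{hdl}. There the approximation is $M_Q^k=QQ^TM^k$, where $Q$ comes from a QR decomposition of a Gaussian sketch of $M^k$. We use only the tolerance, so any measurable rule for choosing $M_Q^k$ is allowed, randomized or not. The choice $M_Q^k=M^k$ gives Muon with the exact matrix sign.

\begin{algorithm}[h]
\caption{Low-Rank Muon}\label{alg}
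\begin{algorithmic}[0]
\State \textbf{Input:} $X^0\in\R^{m\times n}$ and sequences $\eta_k>0$, $\theta_k\in(0,1]$, $\delta_k>0$. Set $M^{-1}=0$ and $\theta_{-1}=1$.
\For{$k=0,1,2,\ldots$}
\State Draw $\xi^k$ independently of the past and set $M^k=(1-\theta_{k-1})M^{k-1}+\theta_{k-1}G(X^k;\xi^k)$.
\State Choose $M_Q^k$ with $\|M^k-M_Q^k\|_*\le\delta_k$.
\State Set $X^{k+1}=X^k-\eta_k\,\msgn(M_Q^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The parameters of \cite[Theorem 4]{hdl} can be written in terms of a single exponent:
\begin{align}\label{par}
\beta:=\frac{\alpha-1}{3\alpha-2}\in\Big(0,\frac14\Big],\qquad
\eta_k=(k+1)^{\beta-1},\quad \theta_k=(k+1)^{2\beta-1},\quad \delta_k=(k+1)^{-\beta}.
\end{align}
We now state the main result, which is proved in Section~\ref{sec:pf}.

\begin{theorem}\label{thm}
Under Assumptions~\ref{asp:f} and~\ref{asp:g}, run Algorithm~\ref{alg} with the parameters \eqref{par}. Let $\iota_K$ be uniform on $\{0,\ldots,K-1\}$ and independent of the run, and put
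\[
\Delta:=f(X^0)-f_{\mathrm{low}},\qquad c:=2L_*^\alpha+4\sigma^\alpha,\qquad C:=\Delta+2+\frac{L_*}{2}+2\varrho^{1/2}c^{1/\alpha}.
\]
\begin{enumerate}[leftmargin=2.2em,label={\rm(\roman*)}]
\item For every $K\ge1$, one has $\E[\|\nabla f(X^{\iota_K})\|_*]\le C(1+\ln K)/K^\beta$.
\item For every $\epsilon\in(0,1)$ and $U\ge C$, one has $\E[\|\nabla f(X^{\iota_K})\|_*]\le\epsilon$ whenever
\[
K\ge\Big(\frac{2U}{\beta\epsilon}\ln\Big(\frac{2U}{\beta\epsilon}\Big)\Big)^{1/\beta}.
\]
\item In {\rm(ii)} one may take $U$ to be
\[
U_{\mathrm{mn}}:=\Delta+4+2L_*+6L_*^\alpha+5\sigma^\alpha+2(\alpha-1)(2\varrho^{1/2}/\alpha)^{\alpha/(\alpha-1)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $1/\beta=(3\alpha-2)/(\alpha-1)$, part (ii) with $U=U_{\mathrm{mn}}$ is exactly \cite[Theorem 4]{hdl}, without the extra requirement $K\ge3$. The choice $U=C$ is sharper. For fixed $\Delta$, $L_*$, $\sigma$, and $\varrho$, the constant $U_{\mathrm{mn}}$ blows up as $\alpha\downarrow1$, while $C$ stays bounded. The factor $\varrho^{1/2}$ in $C$ is the usual cost of passing from the Frobenius norm to the nuclear norm, and we do not claim that the dependence on dimension is optimal. Tight dimension dependence, for noise measured in the nuclear norm, is studied in \cite{hps,zl}.
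\end{remark}

\section{Proof of the Main Results}\label{sec:pf}

We prove two lemmas and then Theorem~\ref{thm}. The first lemma bounds the effect of adding centered noise.

\begin{lemma}\label{lem:noise}
Let $\alpha\in(1,2]$, and let $Y,Z$ be random matrices with finite $\alpha$th moments and $\E[Z\mid Y]=0$. Then
\[
\E[\|Y+Z\|_F^\alpha]\le\E[\|Y\|_F^\alpha]+2\,\E[\|Z\|_F^\alpha].
\]
\end{lemma}

\begin{proof}
The function $t\mapsto t^{\alpha/2}$ is concave and subadditive on $[0,\infty)$, so the parallelogram law gives
\[
\|Y+Z\|_F^\alpha+\|Y-Z\|_F^\alpha\le2\big(\|Y\|_F^2+\|Z\|_F^2\big)^{\alpha/2}\le2\|Y\|_F^\alpha+2\|Z\|_F^\alpha.
\]
Take expectations and subtract $\E[\|Y-Z\|_F^\alpha]$, which is at least $\E[\|Y\|_F^\alpha]$ by the conditional Jensen inequality.
\end{proof}

The parameters \eqref{par} satisfy
\begin{align}\label{scale}
\eta_k=\theta_k\delta_k,\qquad \theta_k^\alpha=\theta_k\delta_k^\alpha,\qquad (1-\theta_k/2)\,\delta_k^\alpha\le\delta_{k+1}^\alpha.
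\end{align}
The two identities follow by comparing exponents, using $(\alpha-1)(1-2\beta)=\alpha\beta$. For the inequality, note that $\alpha\beta\le1/2$ and $\theta_k\ge1/(k+1)$, so Bernoulli's inequality gives $\delta_{k+1}^\alpha/\delta_k^\alpha=(1+\frac1{k+1})^{-\alpha\beta}\ge1-\frac{\alpha\beta}{k+1}\ge1-\theta_k/2$.

The second lemma says that the momentum error $R^k:=M^k-\nabla f(X^k)$ stays at the scale of the tolerance.

\begin{lemma}\label{lem:track}
In the setting of Theorem~\ref{thm}, one has $\E[\|R^k\|_F^\alpha]\le c\,\delta_k^\alpha$ for every $k\ge0$.
\end{lemma}

\begin{proof}
Write $N^k:=G(X^k;\xi^k)-\nabla f(X^k)$. The claim holds for $k=0$, because $R^0=N^0$, $\delta_0=1$, and $\sigma^\alpha\le c$. Assume it holds for some $k$. The momentum update reads
\[
R^{k+1}=(1-\theta_k)R^k+\theta_kD^k+\theta_kN^{k+1},\qquad
D^k:=\frac{1-\theta_k}{\theta_k}\big(\nabla f(X^k)-\nabla f(X^{k+1})\big).
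\]
Since $\|X^{k+1}-X^k\|\le\eta_k$, we have $\|D^k\|_F\le L_*\eta_k/\theta_k=L_*\delta_k$. The matrices $R^k$, $D^k$, and $X^{k+1}$ are determined before $\xi^{k+1}$ is drawn. Hence Lemma~\ref{lem:noise} applies with $Y=(1-\theta_k)R^k+\theta_kD^k$ and $Z=\theta_kN^{k+1}$. As $Y$ is a convex combination and $\|\cdot\|_F^\alpha$ is convex, we get
\begin{align*}
\E[\|R^{k+1}\|_F^\alpha]
&\le(1-\theta_k)\,c\,\delta_k^\alpha+\theta_kL_*^\alpha\delta_k^\alpha+2\theta_k^\alpha\sigma^\alpha
\overset{\eqref{scale}}{=}(1-\theta_k/2)\,c\,\delta_k^\alpha
\overset{\eqref{scale}}{\le}c\,\delta_{k+1}^\alpha,
\end{align*}
where the equality also uses $L_*^\alpha+2\sigma^\alpha=c/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
(i) For any matrices $Y$ and $M$,
\[
\langle Y,\msgn(M)\rangle\ge\|M\|_*-\|Y-M\|_*\ge\|Y\|_*-2\|Y-M\|_*.
\]
Applying this to $\nabla f(X^k)$ and $M_Q^k$, and using \eqref{smooth}, we obtain
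\begin{align}\label{descent}
\eta_k\|\nabla f(X^k)\|_*\le f(X^k)-f(X^{k+1})+2\eta_k\|\nabla f(X^k)-M_Q^k\|_*+\frac{L_*\eta_k^2}{2}.
\end{align}
Each $X^k$ lies in a deterministic bounded set, so $f(X^k)$ is integrable. By Lemma~\ref{lem:track} and Jensen's inequality,
\[
\E[\|\nabla f(X^k)-M_Q^k\|_*]\le\varrho^{1/2}\,\E[\|R^k\|_F]+\delta_k\le(\varrho^{1/2}c^{1/\alpha}+1)\,\delta_k.
\]
Since $\eta_k^2\le\eta_k\delta_k=1/(k+1)$, the last two terms of \eqref{descent} have total expectation at most $(C-\Delta)/(k+1)$. Sum over $k=0,\ldots,K-1$ and use $\eta_k\ge K^{\beta-1}$ to get
\[
K^\beta\,\E[\|\nabla f(X^{\iota_K})\|_*]\le\sum_{k=0}^{K-1}\eta_k\,\E[\|\nabla f(X^k)\|_*]\le\Delta+\sum_{k=0}^{K-1}\frac{C-\Delta}{k+1}\le C(1+\ln K).
\]

(ii) Put $\tau:=2U/(\beta\epsilon)$, so that the hypothesis on $K$ reads $\ln\tau\le K^\beta/\tau$. From $\beta\le1$ and $1+\ln t\le t$,
\[
\beta(1+\ln K)\le\ln\tau+1+\ln(K^\beta/\tau)\le2K^\beta/\tau.
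\]
The bound in (i) is therefore at most $2C/(\beta\tau)=C\epsilon/U\le\epsilon$.

(iii) Young's inequality gives $2\varrho^{1/2}c^{1/\alpha}\le c+(\alpha-1)(2\varrho^{1/2}/\alpha)^{\alpha/(\alpha-1)}$. Comparing term by term, we find $C\le U_{\mathrm{mn}}$.
\end{proof}

\begin{remark}
The same lines give the other convergence statements of \cite{hdl}.
\begin{enumerate}[leftmargin=2.2em,label={(\roman*)}]
\item Suppose that the tolerance is relaxed to $\delta_k=(k+1)^{-\gamma}$ with $0<\gamma\le\beta$. Then \eqref{scale} holds with ``$\le$'' in place of ``$=$'', which is all that Lemma~\ref{lem:track} needs, and $\eta_k^2\le\eta_k\delta_k\le K^{\beta-\gamma}/(k+1)$ for $k<K$. Hence $\E[\|\nabla f(X^{\iota_K})\|_*]\le C(1+\ln K)/K^\gamma$. This is the behavior asserted in the remark after \cite[Theorem 4]{hdl}.
\item Inequality \eqref{descent} holds for arbitrary $M_Q^k$ and $\eta_k>0$. Summing it with $\eta_k=(k+1)^{-1/2}$ gives
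\[
K^{1/2}\min_{0\le k<K}\|\nabla f(X^k)\|_*\le\Delta+\frac{L_*}{2}(1+\ln K)+2\sum_{k=0}^{K-1}\eta_k\|\nabla f(X^k)-M_Q^k\|_*.
\]
Since $1+\ln K\le2\ln K$ for $K\ge3$, this implies the deterministic bound \cite[Theorem 2]{hdl}. If $\|\nabla f(X^k)-M_Q^k\|_*\le\eta_k$ for all $k$, the right side is at most $(\Delta+2+L_*/2)(1+\ln K)$. The proof of Theorem~\ref{thm}(ii), with $\beta=1/2$ and $U=\Delta+L_*+4$, then gives \cite[Theorem 3]{hdl}.
\end{enumerate}
\end{remark}

\end{document}
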